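# The Exact Limit of Local Information Exchange for Learning Correlated Equilibria in Games with Cluster Structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how close a clustered network can come to correlated equilibrium when information travels one link per period. Players know their own payoffs, which lie in $[0,1]$, share randomness, and send arbitrary messages to those they interact with. We prove that the best accuracy after $r$ exchanges, in the worst case over finite networks and games, equals the value of a weighted regret game with $r+2$ rounds. For two actions this value is $2^{-(r+2)}\binom{r+1}{\lfloor (r+1)/2\rfloor}\sim(2\pi r)^{-1/2}$. Local sharing therefore cannot improve the worst-case exponent $1/2$, which payoff-based learning already attains. Over $\chi$-colorable networks with a fixed number of actions, the optimal worst-case accuracy is $\Theta(\min\{r^{-1/2},\chi/r\})$, with no restriction on degrees or on the number of players.

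**Keywords:** Correlated equilibrium, local algorithms, lower bounds, minimax regret.

## 1 Introduction

Consider a repeated game whose players are grouped in clusters. Each player earns a local payoff inside its cluster and a global payoff from interacting with outsiders. Namvar Gharehshiran and Krishnamurthy [1] gave a regret-based procedure for such games in which cluster members share their actions. In a three-player experiment, sharing raised the fitted convergence exponent from $0.182$, for the payoff-based procedure of [2], to $0.346$. How far can this gain be pushed? We let players share everything they know, both within their cluster and with every outsider they interact with, and determine the best possible rate.

**Main Results:** Regret minimization reaches accuracy $O(n^{-1/2})$ after $n$ periods for any number of players [3,4,5]. Rates close to $1/n$ are also known [6,7], but their constants grow with the number of interacting players. Regret lower bounds against an adversary do not settle whether $n^{-1/2}$ can be beaten in large networks, since here the game is fixed and all players follow a common design. We prove two results, for payoffs in $[0,1]$ and any prescribed cluster size.

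i) In the worst case over networks, regret minimization with suitably weighted periods is *exactly* optimal among all local procedures (Theorem 1). This holds at every horizon and for every set of deviations.

ii) Over $\chi$-colorable networks with a fixed number of actions, the optimal worst-case accuracy after $r$ exchanges is $\Theta(\min\{r^{-1/2},\chi/r\})$ (Theorem 2). For example, bipartite networks of arbitrary degree admit accuracy $O(1/r)$. For coarse correlated equilibria we also determine the dependence on the number of actions.

Earlier lower bounds for correlated equilibria restrict payoff queries [8], the support of the output [9], or the computation of sparse mixtures [10]. We impose none of these restrictions. Our model is the LOCAL model of distributed computing [11] with shared randomness. The closest work is that of Hirvonen et al. [12], who use the LOCAL model to bound convergence to Nash equilibria. Hutchcroft et al. [13] study coordination games under bounded-radius communication. We know of no earlier tight bound for correlated equilibria in this model.

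The proofs borrow several ideas. Revealing hidden directions one at a time is Nemirovski's method [14], and arguing on locally tree-like graphs is standard in distributed computing [11]. Our upper bound uses geometric random radii [15], the minimax approach to correlated equilibria [16], and the entropy bound on the variation of a posterior [17].

**Context:** In the sensor networks that motivate [1], a sensor cooperates with its cluster and competes for a channel with outsiders. When interference has limited range, payoffs and messages both travel over local links. Our lower bound concerns this constraint alone, so it survives any increase in bandwidth, memory or computing power.

## 2 Local Learning with Cluster Structure

### 2.1 Game Model

The model has the following components.

1) *Network*: A finite graph on the player set $\mathcal K$. The players are partitioned into clusters of a fixed size $s\ge1$, and each cluster is a clique. The network is *$\chi$-colorable* if $\chi$ colors suffice to give adjacent players different colors.

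2) *Action Set*: Every player chooses from a set $\mathcal A$ of size $A\ge2$.

3) *Payoff Function*: As in [1], $U^k=U_l^k+U_g^k$. The local payoff $U_l^k$ depends on the actions in the cluster of $k$. The global payoff $U_g^k$ depends on the action of $k$ and those of its neighbors outside the cluster. We assume $U^k\in[0,1]$.

4) *Deviations*: $\Phi$ is a set of at least two maps $\mathcal A\to\mathcal A$. The set $\Phi_{\rm int}$ consists of the maps that replace one action by another and fix the rest. The set $\Phi_{\rm ext}$ consists of the constant maps, and $\Phi_{\rm swap}$ of all maps. For $A=2$ we have $\Phi_{\rm int}=\Phi_{\rm ext}$.

5) *Strategy*: An *$r$-local rule* selects each action $a^k$ as a function of a shared random variable, independent of the game, and of the payoff functions of the players within distance $r$ of $k$. The rule may depend on the whole network.

An $r$-local rule can simulate any $r$ rounds of messages between neighbors.

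### 2.2 Regret-Based Learning

For a mixed action $x$ and a vector $u\in\mathbb R^{\mathcal A}$, write
$$R(\phi,x,u)=\sum_b x(b)\,[u(\phi(b))-u(b)].$$
Let $V_T$ be the minimax value of the regret $\max_{\phi\in\Phi}\sum_{t\le T}R(\phi,x_t,u_t)$, where $u_t\in[0,1]^{\mathcal A}$ and $x_t$ depends on $u_{<t}=(u_1,\dots,u_{t-1})$. Exponential weights over $\Phi$, combined with a stationary distribution as in [4], gives
$$V_T\le\sqrt{T\ln|\Phi|/2}.\tag{1}$$

We need a version in which the learner also weights the periods. Consider the following finite zero-sum game. The learner picks a period $t\le T$ and a map from $u_{<t}$ to an action $b$. Simultaneously, the adversary picks $u_1,\dots,u_T\in\{0,1\}^{\mathcal A}$ and $\phi\in\Phi$. The learner pays
$$h_t(b)=u_t(\phi(b))-u_t(b).$$
Let $W_T$ be the value of this game. For a law $P$ of $(u_1,\dots,u_T,\phi)$, define
$$g(P)=\min_t\mathbb E\min_b\mathbb E[h_t(b)\mid u_{<t}],\qquad f(P)=\min_t\mathbb E\min_b h_t(b).$$
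The minimax theorem gives $W_T=\max_Pg(P)$. It also gives a probability vector $\lambda$ and mixed actions $p_t(u_{<t})$ such that
$$\sum_t\lambda_tR(\phi,p_t(u_{<t}),u_t)\le W_T\quad\text{for all }\phi,u_1,\dots,u_T.\tag{2}$$
Extend $p_t$ to vectors in $[0,1]^{\mathcal A}$ by averaging over independent Bernoulli roundings of all entries. Taking expectations shows that (2) still holds.

**Lemma 1.** $V_T/(2T)\le W_T\le V_T/T$.

*Proof.* Uniform weights give the second inequality. For the first, note that $\sum_t\lfloor2T\lambda_t\rfloor\ge T$. So $T$ rounds can be split into consecutive, possibly empty, blocks of lengths at most $2T\lambda_t$. Play $p_t$ throughout block $t$, and feed the learner the sum of that block's payoff vectors divided by $2T\lambda_t$ (zero for an empty block). By (2), the regret is at most $2TW_T$. □

**Algorithm 1:** *Weighted Regret-Based Learning*

0) **Initialization:** Set $T=r+2$.

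1) **Strategy Update and Exchange:** For $t=1,\dots,T$, player $k$ sets $x_t^k=p_t(u^k_{<t})$. If $t<T$, it obtains its neighbors' mixed actions and computes $u_t^k=U^k(\cdot,x_t^{-k})$.

2) **Action Selection:** A shared period $t$ is drawn from $\lambda$. The players independently draw $a^k\sim x^k_t$.

The mixed actions $x_1^k$ do not depend on the game. By induction, $x_t^k$ depends only on payoffs within distance $t-2$ of $k$. Hence Algorithm 1 is $r$-local.

## 3 Global Behavior and Convergence Analysis

### 3.1 Global Behavior and Equilibrium Gap

The global behavior of a rule is the law $\pi$ of the action profile it selects.

**Definition 1.** The *gap* of $\pi$ is
$$\operatorname{gap}_\Phi(\pi)=\max_{k\in\mathcal K,\ \phi\in\Phi}\mathbb E_{\mathbf a\sim\pi}\big[U^k(\phi(a^k),\mathbf a^{-k})-U^k(\mathbf a)\big].$$
For $\chi\ge\max\{2,s\}$, the *optimal accuracy* at radius $r$ is
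$$\varepsilon_r(\Phi,\chi)=\sup_{\chi\text{-colorable networks}}\ \inf_{r\text{-local rules}}\ \sup_{\text{games}}\ \operatorname{gap}_\Phi(\pi).$$
Without the coloring restriction we write $\varepsilon_r(\Phi)$.

The correlated $\varepsilon$-equilibria of [1] are the laws with $\operatorname{gap}_{\Phi_{\rm int}}\le\varepsilon$. The set $\Phi_{\rm ext}$ gives coarse correlated equilibria.

### 3.2 Optimal Rates of Convergence

**Theorem 1.** *For every $A$, $\Phi$, $s$ and $r\ge0$,*
$$\varepsilon_r(\Phi)=W_{r+2}.$$
*In particular, for $A=2$,*
$$\varepsilon_r(\Phi_{\rm int})=2^{-(r+2)}\binom{r+1}{\lfloor(r+1)/2\rfloor}\sim\frac1{\sqrt{2\pi r}}.\tag{3}$$

**Theorem 2.** *Let $T=r+2$ and $\chi\ge\max\{2,s\}$. With absolute implied constants,*
$$\varepsilon_r(\Phi_{\rm ext},\chi)=\Theta\Big(\min\Big\{1,\ \sqrt{\tfrac{\ln A}{T}},\ \tfrac{\chi\ln A}{T}\Big\}\Big).$$
*For $\Phi\in\{\Phi_{\rm int},\Phi_{\rm swap}\}$, with implied constants depending only on $A$,*
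$$\varepsilon_r(\Phi,\chi)=\Theta\big(\min\{T^{-1/2},\ \chi/T\}\big).$$

To apply Theorem 1 to repeated play, take any procedure in which players know their own payoff functions and exchange actions and messages with their neighbors once per period. The procedure of [1] is a special case. Let $\bar{\mathbf z}_n$ be the empirical frequency of the first $n$ profiles, under any probability weights fixed in advance. This covers uniform averaging, normalized discounting, and the last profile alone.

Then $\mathbb E\bar{\mathbf z}_n$ is the global behavior of an $(n-1)$-local rule. The gap is convex, so for every $\eta>0$ some game satisfies
$$\mathbb E\operatorname{gap}_\Phi(\bar{\mathbf z}_n)\ge\operatorname{gap}_\Phi(\mathbb E\bar{\mathbf z}_n)\ge W_{n+1}-\eta.$$
For the three deviation sets above and fixed $A$, $W_{n+1}$ has order $n^{-1/2}$. On the other hand, the bandit algorithm of [5] has expected regret $O(\sqrt{A^3n\ln A})$ against every swap map. With uniform weights it gives $\operatorname{gap}_\Phi(\mathbb E\bar{\mathbf z}_n)=O(n^{-1/2})$ from realized payoffs alone. The optimal worst-case exponent for the expected frequency is therefore $1/2$, with or without local sharing.

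*Remark 1.* The hard games are large and depend on $r$. Some such dependence is necessary, since an exact equilibrium can be computed once $r$ reaches the diameter. The theorems thus do not contradict the experiment in [1]. The $\chi/T$ upper bound is an existence result, with no claim of computational efficiency.

*Remark 2.* By Lemma 1, every lower bound on $V_T$ now applies to cooperating players in a fixed game. For example, Dagan et al. [18] prove that, for an absolute constant $c>0$, swap regret satisfies $V_T\ge\varepsilon T$ whenever
$$T\le c\min\{\exp(c\varepsilon^{-1/6}),\ A/(\varepsilon^2\ln^{12}A)\}.$$
Hence $\varepsilon_{T-2}(\Phi_{\rm swap})\ge\varepsilon/2$ for all such $T\ge2$.

The next two subsections prove the main estimates, and Section 3.5 deduces the theorems.

### 3.3 Construction of Hard Games

**Proposition 1.** *Let $T=r+2$ and $\chi\ge\max\{2,s\}$. For every law $P$ as in Section 2.2,*
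$$\varepsilon_r(\Phi,\chi)\ge(1-1/\chi)\,g(P)+f(P)/\chi.$$

The idea is to give each player a hidden sample from $P$. The player faces $u_t$, where $t-1$ is the deepest level of hidden data with which the play of the other color classes is correlated. A class that exploits $u_t$ therefore moves all other classes on to $u_{t+1}$, and only the leading class escapes. Parity labels implement this mechanism without disclosing the deep levels.

*Proof.* We treat $s=1$ in Steps 1–5.

1) *Seeds*: A seed is a uniform vector $\xi=(\xi_1,\dots,\xi_{T+1})$ with blocks $\xi_t\in\{\pm1\}^\nu$. Use $\xi_t$ to sample $u_t$ given $u_{<t}$, and use $\xi_{T+1}$ to sample $\phi$ given $u_1,\dots,u_T$. This is possible when all the conditional probabilities are multiples of $2^{-\nu}$. Such laws are dense as $\nu$ varies, and $f,g$ are continuous, so we may assume that $P$ is one of them.

Then $\sigma_t(b,\xi)=2u_t(b)-1$ depends only on the first $t$ blocks, and $\mathbb E[h_t(b)\mid\xi_{<t}]=\mathbb E[h_t(b)\mid u_{<t}]$.

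For a nonempty set $S$ of coordinates, let $\psi_S(\xi)$ be their product. The *level* of $S$ is the index of the last block it meets. Put $L=\chi A2^{\nu(T+1)}$ and fix $\tau,\zeta>0$.

2) *Network*: Take classes $\mathcal K_1,\dots,\mathcal K_\chi$ of $N$ players each. A *type* for class $c$ is a tuple $(c',S,b)$ with $c'\ne c$, $S$ of level at most $T-1$, and $b\in\mathcal A$. There are at most $L$ types.

For each $k\in\mathcal K_c$ and each type, independently draw $D$ uniform pairs $(j,j')$ of distinct players in $\mathcal K_{c'}$. Each draw forms a *triple* $(k;j,j')$ with *owner* $k$ and *inputs* $j,j'$. Join each owner to its inputs. The resulting network is $\chi$-colorable.

The *incidence graph* joins each triple to its three members. Call two players *separated* if their balls of radius $2r+2$ in this graph are disjoint and induce trees. We claim that, for a suitable $D$ and all large $N$, the triples can be fixed so that the following hold.

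**(a)** For every class $c$, every type $(c',S,b)$, and every marking $(a^j,y^j)\in\mathcal A\times\{\pm1\}$ of $\mathcal K_{c'}$,
$$\frac1N\sum_{k\in\mathcal K_c}\Big|\frac1D\sum_{(k;j,j')}y^jy^{j'}\mathbb I\{a^j=a^{j'}\}-\frac1{N^2}\sum_{j,j'\in\mathcal K_{c'}}y^jy^{j'}\mathbb I\{a^j=a^{j'}\}\Big|\le\zeta,$$
where the first inner sum runs over the triples of that type owned by $k$.

**(b)** In every class, at least $(1-\zeta)N^2$ ordered pairs are separated.

For (a), fix a marking. The left side has mean at most $D^{-1/2}+2/N$, which is at most $\zeta/2$ for large $D$ and $N$. Changing one draw changes it by at most $2/(ND)$. By the bounded differences inequality, it exceeds $\zeta$ with probability at most $\exp(-\zeta^2ND/8)$. If $\zeta^2D/8>\ln(2A)$, a union bound over the $(2A)^N$ markings, the classes and the types gives (a) with probability $1-o(1)$.

For (b), keep $D$ fixed. The expected number of triples containing two given players is $O(1/N)$. Since triples are independent, the expected number of cycles of length at most $4r+4$ in the incidence graph is $O(1)$. Each player's degree is a sum of independent indicators with bounded total mean. So, with probability $1-o(1)$, there are at most $\ln N$ such cycles and all degrees are at most $\ln N$. In that case only $(\ln N)^{O(1)}$ balls contain a cycle, and each ball meets only $(\ln N)^{O(1)}$ others. This gives (b).

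3) *Payoffs*: Give the players independent seeds $\xi^k$. A triple $(k;j,j')$ of type $(c',S,b)$, with $S$ of level $\ell$, receives the label
$$\sigma_{\ell+1}(b,\xi^k)\,\psi_S(\xi^j)\,\psi_S(\xi^{j'}).\tag{4}$$
For $2\le t\le T$, define
$$Q_t^k(b,\mathbf a)=\frac1D\sum\text{label}\cdot\mathbb I\{a^j=a^{j'}\},$$
summing over the triples owned by $k$ whose type has action $b$ and level $t-1$. Let $q_t$ be $Q^k_t(b,\mathbf a)/\tau$ clipped to $[-1,1]$, and set
$$v_1=\sigma_1(b,\xi^k),\qquad v_t=(1-|q_t|)v_{t-1}+q_t,\qquad U_g^k(b,\mathbf a^{-k})=\frac{1+v_T}2.\tag{5}$$
Local payoffs are zero. Since $|v_t|\le1$, this is a game on our network with payoffs in $[0,1]$. The function $U^k$ is determined by $\xi_1^k$ and the labels of the triples owned by $k$.

4) *What a Player Cannot Learn*: Suppose the ball of radius $2r+2$ around $k$ in the incidence graph is a tree, and root it at $k$. Its players have depths $0,\dots,r+1$, counted in triples. Each of its triples has one parent and two children.

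The *view* of $k$ consists of all labels in this tree and the blocks $\xi_1^j$ of the players of depth at most $r$. It determines every payoff function within network distance $r$ of $k$. Let $Y_j$ be the part of the view in the subtree rooted at player $j$, and put $\ell_j=r+1-\operatorname{depth}(j)$.

*Claim: the conditional law of $Y_j$ given $\xi^j$ depends only on the first $\ell_j$ blocks of $\xi^j$.*

The claim implies that $\psi_S(\xi^j)$ is a uniform sign independent of $Y_j$ whenever $S$ has level greater than $\ell_j$.

We prove it from the leaves upward. At depth $r+1$, $Y_j$ is empty. Otherwise $\ell_j\ge1$, and $Y_j$ consists of $\xi_1^j$ and one component for each child triple. That component comprises the triple's label and the data $Y_i,Y_{i'}$ of its two children. The components are independent given $\xi^j$. Consider one whose set $S$ has level $\ell$.

- If $\ell<\ell_j$, the factor that $j$ contributes to (4), as owner or as input, depends only on its first $\ell_j$ blocks.
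- If $\ell\ge\ell_j$, at least one child, say $i$, is an input, and $\ell>\ell_i$. By induction, $\psi_S(\xi^i)$ is uniform and independent of $Y_i$. The label is therefore uniform and independent of $(Y_i,Y_{i'})$, whatever the value of $\xi^j$.

This proves the claim.

Now fix an $r$-local rule and a value of its shared random variable, and let $\mathbf a$ be the selected profile. Define
$$\rho_{c,S,b}=\frac1N\sum_{k\in\mathcal K_c}\mathbb I\{a^k=b\}\psi_S(\xi^k),\qquad w_{c,\ell}=\sum_{S\text{ of level }\ell}\ \sum_b\rho_{c,S,b}^2.$$
Note that
$$\sum_b\rho_{c,S,b}^2=\frac1{N^2}\sum_{k,k'\in\mathcal K_c}\mathbb I\{a^k=a^{k'}\}\psi_S(\xi^k)\psi_S(\xi^{k'}).\tag{6}$$
Separated players have views built from disjoint sets of seeds, and their views determine their actions. At the root, $\ell_k=T-1$. So if $S$ has level at least $T$, each separated pair contributes a term of mean zero to (6). By (b),
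$$\mathbb E\,w^*\le L\zeta,\qquad\text{where }w^*=\sum_c(w_{c,T}+w_{c,T+1}).\tag{7}$$

5) *Average Gain from Deviating*: For $k\in\mathcal K_c$, define an *ideal* payoff vector by replacing $Q_t^k(b,\mathbf a)$ in (5) with
$$\sigma_t(b,\xi^k)\sum_{c'\ne c}w_{c',t-1}.$$
In (5), the error in $v_t$ is at most the error in $v_{t-1}$ plus twice the error in $q_t$. Apply (a) with $y^j=\psi_S(\xi^j)$, and use (6). It follows that the $\ell_1$ distance between the true and ideal payoff vectors, averaged over players, is at most $L\zeta/\tau$.

Put $\beta_1^c=1$ and $\beta_t^c=\min\{1,\tau^{-1}\sum_{c'\ne c}w_{c',t-1}\}$ for $t\ge2$. Unrolling (5), the ideal vector of $k$ is the convex combination
$$\sum_t\gamma^c_t\,u_t(\xi^k),\qquad\gamma_t^c=\beta_t^c\prod_{t'>t}(1-\beta^c_{t'}).$$
Let each player $k$ use the deviation $\phi(\xi^k)$. The average ideal gain in class $c$ is then $\sum_t\gamma_t^cH_{c,t}$, where
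$$H_{c,t}=\frac1N\sum_{k\in\mathcal K_c}h_t(a^k,\xi^k).$$

Consider the $2T$ functions of a seed $\min_b\mathbb E[h_t(b)\mid\xi_{<t}]$ and $\min_bh_t(b,\xi)$. Let $Z$ be the largest absolute difference between a class average of one of them and its mean. Then $\mathbb EZ\le2\chi T/\sqrt N$, and always
$$H_{c,t}\ge f(P)-Z.\tag{8}$$
For a second bound, use the Fourier expansion
$$h_t(b,\xi)-\mathbb E[h_t(b)\mid\xi_{<t}]=\sum_{S\text{ of level}\,\ge t}\hat h_t(b,S)\psi_S(\xi),\qquad\sum_S\hat h_t(b,S)^2\le1.$$
Averaging over the class and applying Cauchy–Schwarz gives
$$H_{c,t}\ge g(P)-Z-\Big(A\sum_{\ell\ge t}w_{c,\ell}\Big)^{1/2}.\tag{9}$$

Let $m_c$ be the largest $\ell\le T-1$ with $w_{c,\ell}\ge\tau$, or $0$ if there is none. Let $c^*$ maximize $m_c$. For $c\ne c^*$ we have $\beta^c_{m_{c^*}+1}=1$, so $\gamma^c$ is supported on periods $t>m_{c^*}\ge m_c$. For these periods, $\sum_{\ell\ge t}w_{c,\ell}\le T\tau+w^*$.

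Use (9) for the classes $c\neq c^*$ and (8) for $c^*$. By (7) and Jensen's inequality, the true gain, averaged over players and seeds, is at least
$$\Big(1-\frac1\chi\Big)g(P)+\frac{f(P)}\chi-\frac{2\chi T}{\sqrt N}-\sqrt{A(T\tau+L\zeta)}-\frac{L\zeta}\tau.$$
This bound survives averaging over the shared random variable. So for some realization of the seeds, some player has at least this expected gain. Choosing $\tau$, then $\zeta$, then $N$ makes the last three terms arbitrarily small.

6) *Clusters*: For $s>1$, take $s$ copies of the game and let the copies of each player form a cluster. Color copy $i$ of class $c$ by $c+i\bmod\chi$. This coloring is proper because $s\le\chi$. Projection onto the original network does not increase distances, so an $r$-local rule induces an $r$-local rule in the first copy. The same bound follows. □

### 3.4 Faster Rules on Colorable Networks

Put $\kappa=1/4$ if $\Phi=\Phi_{\rm ext}$, and $\kappa=1/(2A)$ otherwise.

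**Lemma 2.** *Let $q$ be a law on $\Phi$, and let $\mu$ be stationary for the chain $b\mapsto\phi(b)$, $\phi\sim q$. Write $e(\phi,u)=\sum_b\mu(b)|u(\phi(b))-u(b)|$. For every $u$ there is a mixed action $x\le2\mu$ with*
$$\mathbb E_qR(\phi,x,u)\le-\kappa\,\mathbb E_q\,e(\phi,u).$$

*Proof.* Draw $b\sim\mu$ and $\phi\sim q$ independently. The variables $X=u(b)$ and $Y=u(\phi(b))$ have the same law, and $\mathbb E|X-Y|=\mathbb E_q\,e(\phi,u)$. For a threshold $z$, take
$$x(b)=\mu(b)\big(1+\mathbb I\{u(b)\ge z\}-\Pr(X\ge z)\big).$$
Then $\mathbb E_qR(\phi,x,u)=-J(z)$, where $J(z)=\mathbb E[\mathbb I\{X\ge z\}(X-Y)]$. Equality of laws gives
$$J(z)=\mathbb E\big[(Y-z)^+-\mathbb I\{X\ge z\}(Y-z)\big]\ge\mathbb E\big[\mathbb I\{X=z\}(X-Y)^+\big].$$
Summed over the at most $A$ values of $u$, the right side equals $\frac12\mathbb E|X-Y|$. This gives $\kappa=1/(2A)$.

For $\Phi_{\rm ext}$, the variables $X$ and $Y$ are independent, so $J(\mathbb EX)=\frac12\mathbb E|X-\mathbb EX|\ge\frac14\mathbb E|X-Y|$. □

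**Proposition 2.** *For an absolute constant $C$,*
$$\varepsilon_r(\Phi,\chi)\le\frac{C\chi\ln|\Phi|}{\kappa(r+2)}.$$

*Proof.* Gaps are at most $1$, so we may assume $r\ge2$. Put $n=\lfloor r/2\rfloor$, and fix a properly colored network.

1) *Reduction to a Prior*: Players can round the total payoff functions to an arbitrarily fine grid. We may therefore assume that there are finitely many games $G$, and hence finitely many deterministic $r$-local rules. By the minimax theorem, it suffices to fix an arbitrary prior on $(G,k,\phi)$ and find an $r$-local rule under which the prior-expected gain of $k$ from $\phi$ obeys the bound.

2) *The Rule*: Draw a shared $t$ uniformly from $\{0,\dots,n-1\}$. Independently for each color $c$, draw $I_c\in\{0,\dots,n\}$ with $\Pr(I_c\ge i)=2^{-i}$ for $i\le n$. Then $\alpha_i=\Pr(I_c=i)\ge2^{-i-1}$ and $\sum_ii\alpha_i\le1$.

A player $k$ of color $c$ with $I_c=i$ reads the payoffs within distance $t+i\le r$. It then draws its action independently from a mixed action that depends on $t$, $i$ and what it read.

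Fix $t$. Let $F^k(G)\in[0,1]^{\mathcal A}$ be the expected payoff vector of $k$ in $G$, averaged over the other colors' indices and the neighbors' actions. No neighbor shares the color of $k$. Hence, given $G$ and $t$, the action of $k$ is independent of its neighbors' actions.

Regard each combination of $k$, $i$ and a reading as an agent. The agent chooses $x$ to minimize the prior expectation of $R(\phi,x,F^k(G))$, conditional on $k$ and the reading. Agents whose conditioning event has probability zero are indifferent. These objectives are multilinear in the agents' mixed actions, so they define a finite game. Let the rule use a Nash equilibrium of this game.

3) *Two Martingales*: Condition the prior on $k$ from now on. Let $\mathcal F_j$ be generated by the payoffs within distance $j$ of $k$, and let $q_j$ be the law of $\phi$ given $\mathcal F_j$. These do not depend on $t$. Write
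$$F=F^k(G),\qquad F_i=\mathbb E[F\mid\mathcal F_{t+i}],\qquad p_i=q_{t+i}.$$
The contribution to $F$ from the event that all color indices are below $i$ is $\mathcal F_{t+i}$-measurable. The complementary event has probability at most $\chi2^{-i}$. Thus
$$\|F-F_i\|_\infty\le\chi2^{-i},\qquad\|F_i-F_{i-1}\|_\infty\le2\chi2^{-i}.\tag{10}$$

Fix an $\mathcal F_t$-measurable stationary law $\mu$ for $p_0$. Let $x_i$ be given by Lemma 2 for $(p_0,\mu,F_i)$, and put $e_i=e(\cdot,F_i)\in[0,1]^\Phi$. Since $x_i\le2\mu$, we have $|R(\phi,x_i,u)|\le2e(\phi,u)$ for every $u$.

The agents with index $i$ could have played $x_i$. So the expected gain of $k$, given $t$, is at most $\sum_i\alpha_i\mathbb ER(\phi,x_i,F)$. Replace $F$ by $F_n$ using (10), and use orthogonality of martingale increments:
$$\begin{aligned}\mathbb ER(\phi,x_i,F)\le{}&2\chi2^{-n}+\mathbb E\langle p_i,R(\cdot,x_i,F_i)\rangle\\&+\sum_{l=i+1}^n\mathbb E\langle p_l-p_{l-1},R(\cdot,x_i,F_l-F_{l-1})\rangle.\end{aligned}\tag{11}$$

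4) *Cancellation*: For $\theta\in(0,1]$, define
$$\Psi_\theta(p,p')=\sum_\phi\big(|p(\phi)-p'(\phi)|-\theta\min\{p(\phi),p'(\phi)\}\big)^+.$$
By Lemma 2,
$$\begin{aligned}\langle p_i,R(\cdot,x_i,F_i)\rangle&\le-\kappa\langle p_0,e_i\rangle+2\langle|p_i-p_0|,e_i\rangle\\&\le-\kappa\langle p_i,e_i\rangle+3\langle|p_i-p_0|,e_i\rangle\\&\le-\tfrac\kappa2\langle p_i,e_i\rangle+3\Psi_{\kappa/6}(p_i,p_0).\end{aligned}\tag{12}$$
By the triangle inequality and (10), $e(\cdot,F_l-F_{l-1})\le\min\{e_l+e_{l-1},\,4\chi2^{-l}\}$. Put $\theta_l=\kappa2^{-l}/12$. The $l$-th inner product in the sum in (11) is then at most
$$2\theta_l\big(\langle p_l,e_l\rangle+\langle p_{l-1},e_{l-1}\rangle\big)+8\chi2^{-l}\Psi_{\theta_l}(p_l,p_{l-1}).\tag{13}$$

Average (11) with the weights $\alpha_i$. The term $\langle p_i,e_i\rangle\ge0$ receives a coefficient of at most $-\kappa2^{-i-2}$ from (12), and of at most $2\theta_i+2\theta_{i+1}=\kappa2^{-i-2}$ from (13). It can therefore be dropped. The expected gain given $t$ is at most
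$$2\chi2^{-n}+3\sum_i\alpha_i\mathbb E\Psi_{\kappa/6}(q_{t+i},q_t)+\frac{96\chi}\kappa\sum_{l=1}^n\theta_l\,\mathbb E\Psi_{\theta_l}(q_{t+l},q_{t+l-1}).\tag{14}$$

5) *Entropy*: A coordinate contributes to $\Psi_\theta(p,p')$ only if $\theta\le3|p-p'|/(p+p')$ at that coordinate. Also,
$$\sum_\phi\frac{(p-p')^2}{p+p'}\le2\sum_\phi(\sqrt p-\sqrt{p'})^2\le2\operatorname{KL}(p\|p').$$
Since the $\theta_l$ halve at each step, it follows that
$$\theta\,\Psi_\theta(p,p')\le6\operatorname{KL}(p\|p'),\qquad\sum_l\theta_l\Psi_{\theta_l}(p,p')\le12\operatorname{KL}(p\|p').$$
For $j'\le j$, the quantity $\mathbb E\operatorname{KL}(q_j\|q_{j'})$ is the drop in the conditional entropy of $\phi$ from $\mathcal F_{j'}$ to $\mathcal F_j$. Hence $\sum_t\mathbb E\operatorname{KL}(q_{t+i}\|q_t)\le i\ln|\Phi|$.

Average (14) over $t$, grouping its last sum by the value of $t+l$. The result is at most
$$2\chi2^{-n}+\frac{(108+1152\chi)\ln|\Phi|}{\kappa n}.$$
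This holds for every $k$ in the support of the prior, which proves the proposition. □

### 3.5 Proofs of the Theorems

Both proofs use the following law $P_n$ for the actions $\pm1$ and $n$ periods. Draw independent uniform signs $X_1,\dots,X_n$ with sum $B_n$. Put $u_t(b)=(1+bX_t)/2$, and let $\phi$ be the constant $z=\operatorname{sign}B_n$, with $z=1$ on ties. Then $h_t(b)=(z-b)X_t/2$. By exchangeability, every period gives the same value in the definition of $g$, and likewise of $f$:
$$g(P_n)=\frac{\mathbb E|B_n|}{2n}\ge\frac1{\sqrt{12n}},\qquad f(P_n)=g(P_n)-\frac12.\tag{15}$$
The inequality follows from Hölder's inequality and $\mathbb EB_n^4\le3n^2$. Note that $f(P_1)=0$.

*Proof of Theorem 1.* Let $T=r+2$. Under Algorithm 1, the gain of $k$ from $\phi$ is $\sum_t\lambda_tR(\phi,x_t^k,U^k(\cdot,x_t^{-k}))$. By (2), this is at most $W_T$. Conversely, apply Proposition 1 to a law with $g(P)=W_T$ and let $\chi\to\infty$.

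For $A=2$, (15) gives $W_T\ge\mathbb E|B_T|/(2T)$. Cover's strategy [19] attains this value, as we now check. Put
$$d_t=u_t(1)-u_t(-1),\qquad y_t=d_1+\dots+d_t,\qquad\Lambda_t(y)=\mathbb E|y+B_{T-t}|.$$
Play the mixed action with mean $m_t=\frac12[\Lambda_t(y_{t-1}+1)-\Lambda_t(y_{t-1}-1)]\in[-1,1]$. Convexity gives $\Lambda_t(y_t)\le\Lambda_{t-1}(y_{t-1})+m_td_t$. So the regret $\frac12(|y_T|-\sum_tm_td_t)$ is at most $\frac12\mathbb E|B_T|$. The standard identity $\mathbb E|B_T|=T2^{1-T}\binom{T-1}{\lfloor(T-1)/2\rfloor}$ now gives (3). □

*Proof of Theorem 2.* The upper bounds follow from Proposition 2, from Theorem 1 with Lemma 1 and (1), and from the trivial bound $1$.

For the lower bound with $\Phi_{\rm ext}$, set
$$d=\min\{\lfloor\log_2A\rfloor,T\},\quad T'=\lceil T/d\rceil,\quad n=\max\{1,\min\{T',\lfloor\chi^2/48\rfloor\}\},\quad J=\lceil T'/n\rceil.$$
Assign $d$ sign coordinates to each action through a surjection $\mathcal A\to\{\pm1\}^d$. Split the $T$ periods into $d$ segments of length at most $T'$. Split each segment into $J$ possibly empty blocks of length at most $n$.

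Independently for each segment $i$, activate one uniformly chosen block. If it has length $n'\ge1$, run $P_{n'}$ there on coordinate $i$, obtaining a sign $z_i$. If it is empty, put $z_i=1$. Outside the active blocks put $u_t=0$. Let $\phi$ be the constant map to an action with coordinates $(z_1,\dots,z_d)$. Call the resulting law $P$.

Each period is active with probability $1/J$, and revealing the active blocks to the learner can only lower $g$. By (15),
$$g(P)\ge\frac1{J\sqrt{12n}},\qquad f(P)\ge-\frac1{2J},$$
and $f(P)=0$ if $n=1$. If $n>1$, then $\chi\ge2\sqrt{12n}$. In both cases Proposition 1 gives
$$\varepsilon_r(\Phi_{\rm ext},\chi)\ge\frac1{4J\sqrt{12n}}\ge\frac{\sqrt n}{8\sqrt{12}\,T'}=\Omega\Big(\min\Big\{\sqrt{\frac dT},\ \frac{\chi d}T\Big\}\Big).$$
This is the required bound.

Finally, the gain from a constant map is a sum of $A-1$ gains from maps in $\Phi_{\rm int}$. Thus $\operatorname{gap}_{\Phi_{\rm swap}}\ge\operatorname{gap}_{\Phi_{\rm int}}\ge\operatorname{gap}_{\Phi_{\rm ext}}/(A-1)$, which gives the remaining lower bounds. □

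## 4 Numerical Example

Take two actions per player, as in the example of [1]. Table 1 lists values of (3).

**Table 1.** Optimal worst-case accuracy with two actions

| Radius $r$ | 0, 1 | 2, 3 | 4, 5 | 6, 7 | 12, 13 | 14, 15 |
|---|---|---|---|---|---|---|
| $\varepsilon_r(\Phi_{\rm int})$ | $1/4$ | $3/16$ | $5/32$ | $35/256$ | $\approx0.105$ | $\approx0.098$ |

Guaranteeing a correlated $0.1$-equilibrium on every network takes exactly 14 exchanges. Accuracy $0.01$ takes about 1600. Proposition 1 and (15) also give $\varepsilon_r(\Phi_{\rm int},\chi)\ge\varepsilon_r(\Phi_{\rm int})-1/(2\chi)$. For instance, three exchanges cannot guarantee a gap below $1/8$ on all 8-colorable networks.

## 5 Conclusion

We determined what local information exchange can achieve in games with cluster structure and bounded payoffs. Over all networks, weighted regret minimization is exactly optimal, even against procedures with unlimited messages, computation and shared randomness. Over $\chi$-colorable networks with a fixed number of actions, the worst-case accuracy is $o(r^{-1/2})$ precisely when $\chi=o(\sqrt r)$, and it then has order $\chi/r$. It remains open whether a simple adaptive procedure attains this faster rate, and how few players a hard game needs.
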